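\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{Data-Enabled Iterative Control with Noisy Outputs:\\ A Fisher Information Threshold for Exact Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-enabled predictive iterative control (DeePRC) is known to solve a constrained infinite-horizon linear-quadratic problem for an unknown LTI system if the outputs are measured exactly, a fixed point is reached after finitely many iterations, and a constraint qualification holds. This work gives modified schemes that need none of these three hypotheses. The outputs carry i.i.d.\ noise of known law, and the Fisher information $\I$ of this law decides what can be achieved.

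If $\I=\infty$, as for uniform noise, one safe exploration iteration with arbitrarily small expected extra cost yields the exact optimal input almost surely. This uses the whole infinite record of that iteration, the rank condition of DeePRC, and known bounds on the cost and constraint margin of the initial trajectory. If $\I<\infty$, a scheme whose iterations have finite cost almost surely never applies the optimal input, unless that input lies in a countable set fixed by the scheme.

For stable systems with a known decay bound, and an initial trajectory with a known uniform margin, we give a scheme that uses finite records. With any prescribed confidence it is safe, has non-increasing cost from iteration $1$ on, and is suboptimal by $O(\sqrt{\log\log j/(\I j)})$ at iteration $j$ when $\I<\infty$. One example shows that this rate is optimal in both $j$ and $\I$, and another shows that stability cannot be dropped.
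\end{abstract}

\section{Introduction}
\emph{Data-enabled predictive control} \cite{coulson} predicts the response of a linear time-invariant (LTI) system from a Hankel matrix of recorded trajectories, relying on the Fundamental Lemma \cite{willems}. When a task is repeated, the recorded trajectories can also supply the terminal set and terminal cost, as in learning model predictive control \cite{rosolia18}. The DeePRC algorithm of Zhang, Zuliani, Balta and Lygeros \cite{zhang} combines the two ideas.

Their convergence result \cite[Theorem 7]{zhang}, which builds on \cite{rosolia18,rosolia23}, has two parts. The cost does not increase once exploration has ended. If two consecutive iterations coincide and a linear independence constraint qualification (LICQ) holds, then the input solves the infinite-horizon problem. The theorem does not say whether such a fixed point is reached and gives no rate. It also needs exact measurements, and guarantees under measurement noise are left open in \cite{zhang}.

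Noise has been treated in related settings. Constraint tightening makes data-driven predictive control robust to bounded noise \cite{berberich}. The iterative scheme of \cite{zuliani} learns a Lipschitz uncertainty safely, on a finite horizon and with state measurements and a known nominal model. Iterative learning of linear-quadratic optimal inputs from noisy outputs is studied in \cite{taghavian} for symmetric systems. For state feedback under process noise and per-step chance constraints, \cite{hutchinson} obtains square-root regret up to logarithmic factors. Bounded noise is also known to permit faster identification than least squares achieves \cite{zeng}. We know of no result that determines when the exact constrained optimum can be reached from noisy outputs, or how fast it can be approached otherwise.

In this paper, we answer both questions in terms of the Fisher information $\I$ of an i.i.d.\ measurement noise with known law. No LICQ or fixed point is assumed. Both of our schemes need known bounds on the cost and constraint margin of the initial trajectory.
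\begin{itemize}
\item For $\I=\infty$, under the rank condition of \cite{zhang} and with an infinite record of iteration $1$, a variant of DeePRC is almost surely exactly optimal from iteration $2$ on (Theorem~\ref{th:exact}). The system may be unstable.
\item For $\I<\infty$, no scheme with finite iteration costs reaches the optimum, apart from countably many optimal inputs (Theorem~\ref{th:never}).
\item For $\I<\infty$, a stable system with a known decay bound, and a uniform initial margin, finite records suffice for safety, monotone cost and the rate $\sqrt{\log\log j/(\I j)}$, with high probability (Theorem~\ref{th:rate}). On a scalar family of systems, no safe scheme improves this rate by more than a constant factor (Theorem~\ref{th:lower}).
\end{itemize}
The positive results concern new schemes, not the unmodified algorithm of \cite{zhang}. The threshold is suggested by Shepp's theorem \cite{shepp}, which links finite Fisher information to the impossibility of detecting square-summable signals without error. Here the signal is the response of an unknown system, and it must respect constraints.

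\paragraph*{Notation}
For weights $Q,R\succ0$, inputs and outputs are measured by $|u|^2=u^\top Ru$ and $|y|^2=y^\top Qy$. We write $|w|^2=|u|^2+|y|^2$ for $w=\col(u,y)$, and matrices carry the induced norm. The Euclidean norm is $|\cdot|_2$. For sequences, $\|w\|^2=\sum_{t\ge0}|w_t|^2$, with inner product $\langle\cdot,\cdot\rangle$, and $*$ is convolution. An input or output has \emph{margin} $b$ if the closed ball of radius $b$ around it lies in its constraint set.

\section{Preliminaries}
\subsection{Problem Setting}
At iteration $j\ge0$, the unknown system and its sensor obey
\begin{equation}\label{eq:sys}
x^j_{t+1}=Ax^j_t+Bu^j_t,\qquad y^j_t=Cx^j_t+Du^j_t,\qquad z^j_t=y^j_t+\nu^j_t,\qquad t\ge0,
\end{equation}
with $x^j_t\in\R^n$, $u^j_t\in\R^m$ and $y^j_t\in\R^p$. Only the \emph{record} $z^j$ is observed. All entries of the vectors $\nu^j_t$ are independent and have a known law $\mu$, on which we impose no moment condition. Exact measurements correspond to a point mass at zero.

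As in \cite{zhang}, inputs are applied exactly and every iteration starts from the same equilibrium, whose input/output pair $w^{\rm S}=\col(u^{\rm S},y^{\rm S})$ is known. We set $w_t=w^{\rm S}$ for $t<0$ and place the target equilibrium at the origin. The constraint sets $\U$ and $\Y$ are closed and convex, with the origin in their interiors.

An input $u$ produces the output $y(u)$, the trajectory $w(u)$ and the cost $J(u)=\|w(u)\|^2$. It is \emph{safe} if $J(u)<\infty$ and $u_t\in\U$, $y_t(u)\in\Y$ for all $t\ge0$. The goal is to solve
\begin{equation}\label{eq:ocp}
J^*=\min\{J(u): u\text{ is safe}\}.
\end{equation}
Cost and constraints refer to the true output, and we write $J^j=J(u^j)$. A \emph{scheme} chooses $u^j_t$ as a measurable function of a random seed, the records $z^0,\dots,z^{j-1}$ and the samples $z^j_0,\dots,z^j_{t-1}$. These functions do not depend on the unknown system.

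The following two assumptions hold throughout.
\begin{assumption}\label{as:sys}
The pair $(A,B)$ is stabilizable and the pair $(A,C)$ is observable.
\end{assumption}
\begin{assumption}\label{as:init}
A safe input $u^0$ is known, together with constants $\bar J>0$, $b>0$ and $t_0\ge0$ such that $J^0\le\bar J$ and $u^0_t$, $y^0_t$ have margin $b$ for all $t\ge t_0$.
\end{assumption}
Such constants exist for every safe trajectory, since it tends to the origin. With exact measurements they can be read off that trajectory. Letting $t\to\infty$ shows that the origin has margin $b$.

\begin{lemma}\label{le:opt}
Problem \eqref{eq:ocp} has a unique solution $u^*$, its trajectory $w^*$ decays exponentially, and
\begin{equation}\label{eq:growth}
\|w(u)-w^*\|^2\le J(u)-J^*\quad\text{for every safe }u.
\end{equation}
Let $T_0\ge1$ satisfy $|w^*_t|\le b/2$ for $t\ge T_0$. For every $T\ge T_0$, $u^*$ remains the unique solution when the constraints at times $t\ge T$ are dropped.
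\end{lemma}
\begin{proof}
The safe trajectories form a non-empty closed convex subset of $\ell^2$, and $w^*$ is its element of least norm. The projection inequality $\langle w^*,w-w^*\rangle\ge0$ gives \eqref{eq:growth}. If a trajectory $w$ of the relaxed problem were cheaper than $w^*$, then $(1-s)w^*+sw$ would be safe and cheaper for small $s>0$. Hence $w^*$ solves the relaxed problem, uniquely by strict convexity. Its tail therefore solves the unconstrained problem, and by Assumption~\ref{as:sys} it is generated by the stabilizing Riccati feedback.
\end{proof}

\subsection{Review of DeePRC}
Let $\ell$ be a known upper bound on the lag of the system and let $\xi_t=\col(w_{t-\ell},\dots,w_{t-1})$. Let $\mathscr H_L$ be the Hankel matrix of depth $L$ of a specified finite portion of the noise-free trajectory $w^0$. Its columns span all trajectories of length $L>\ell$ if and only if its rank is $mL+n$ \cite[Corollary 21]{markovsky}. The excitation hypothesis of \cite{zhang} is the following.
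\begin{assumption}\label{as:rank}
For a given horizon $N\ge\ell$, $\operatorname{rank}\mathscr H_{\ell+N}=m(\ell+N)+n$.
\end{assumption}
Given stored safe trajectories $w^i$, define
\[
P(\xi)=\inf\Big\{\sum_{i,t}\gamma^i_t\sum_{s\ge t}|w^i_s|^2:\ \gamma\ge0,\ \sum_{i,t}\gamma^i_t=1,\ \sum_{i,t}\gamma^i_t\xi^i_t=\xi\Big\}.
\]
The domain of this convex function is the input/output safe set. At time $t$, DeePRC applies the first input of the solution of
\begin{equation}\label{eq:deeprc}
\begin{aligned}
\min_{\bar w}\quad&\sum_{k=0}^{N-1}|\bar w_k|^2+P\big(\col(\bar w_{N-\ell},\dots,\bar w_{N-1})\big)\\
{\rm s.t.}\quad&\col(\xi_t,\bar w_0,\dots,\bar w_{N-1})\in\operatorname{image}\mathscr H_{\ell+N},\qquad \bar w_k\in\U\times\Y .
\end{aligned}
\end{equation}
In our setting, neither $\mathscr H_{\ell+N}$ nor $\xi_t$ is observed.

\subsection{Fisher Information}
For a scalar $\nu$ with law $\mu$, let
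\[
\I=\sup\{(\E\psi'(\nu))^2:\ \psi\in C_c^\infty(\R),\ \E\psi(\nu)^2\le1\}\in(0,\infty].
\]
By \cite[Chapter 4, Theorem 4.2]{huber}, $\I<\infty$ if and only if $\mu$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and then $\I$ equals this integral. (The test functions in \cite{huber} are $C^1_c$, which gives the same supremum by mollification.) Thus $\I$ is finite for Gaussian, Laplace and Cauchy noise. It is infinite for uniform, truncated Gaussian and discrete noise, and for exact measurements.

Let $\sigma^2>1/\I$. Centering and rescaling a test function gives a smooth $\psi$ and a constant $K\ge1$ with $\E\psi(\nu)=0$, $\E\psi'(\nu)=1$, $\E\psi(\nu)^2\le\sigma^2$ and $|\psi|,|\psi'|,|\psi''|\le K$. By Taylor's formula, for all $s\in\R$,
\begin{equation}\label{eq:psi}
|\E\psi(\nu+s)-s|\le Ks^2/2,\qquad \E\psi(\nu+s)^2\le2\sigma^2+2K^2s^2.
\end{equation}
For small signals, $\psi$ therefore reduces the effective noise variance to order $\sigma^2$. This is the classical idea behind locally optimal detectors and one-step estimators, and it gives the following standard estimate.

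\begin{lemma}\label{le:loc}
Let $\I_0\in(0,\I]$ be finite. There is $K_0$ such that, for all $\lambda\ge1$ and even $q\ge K_0\lambda$, an estimator $\hat\theta$ based on $q$ independent samples of $\theta+\nu$ satisfies
\[
\Pr\big(|\hat\theta-\theta|>6\sqrt{\lambda/(q\I_0)}\big)\le4e^{-\lambda}\quad\text{for all }\theta\in\R.
\]
\end{lemma}
\begin{proof}
Let $\tilde\theta$ be the unique $s$ for which the average of $\arctan(z-s)$ over the first $q/2$ samples $z$ equals $\E\arctan\nu$. The derivative of $s\mapsto\E\arctan(\nu+s)$ is at least some $c>0$ on $[-1,1]$. Put $d=(\pi/c)\sqrt{\lambda/q}$, which is at most $1$ for large $K_0$. Hoeffding's inequality at $s=\theta\pm d$ gives $\Pr(|\tilde\theta-\theta|>d)\le2e^{-\lambda}$.

Take $\psi$ with $\sigma^2=2/\I_0$, and let $\hat\theta$ be $\tilde\theta$ plus the average of $\psi(z-\tilde\theta)$ over the other samples. Condition on a value of $\tilde\theta$ within $d$ of $\theta$. By \eqref{eq:psi}, the bias is at most $Kd^2/2$, and each term has variance at most $5/\I_0$ for large $K_0$. By Bernstein's inequality, the error is at most $\sqrt{20\lambda/(q\I_0)}+3K\lambda/q+Kd^2/2$ with probability at least $1-2e^{-\lambda}$. The last two terms are $O(\lambda/q)$, so the claim holds for large $K_0$.
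\end{proof}

\section{DeePRC with Exact Data Recovery}
In this section $\I=\infty$ and Assumption~\ref{as:rank} holds. We use one iteration to remove the noise from the initial trajectory.

\subsection{Safe Exploration by Superposition}
Let $\Delta_t=\col(\Delta^u_t,\Delta^y_t)=w^0_t-w^0_{t-1}$. Since the task starts at an equilibrium, $\Delta$ vanishes for $t<0$ and is a trajectory of the system with zero initial state. Moreover $\|\Delta\|\le\bar\Delta:=2\sqrt{\bar J}+|w^{\rm S}|$. We explore with delayed copies of $\Delta$, whose effect is bounded without a model or a stabilizing gain. Convolutions of recorded trajectories were used for iterative learning in \cite{janssens}.

Fix $\varepsilon>0$ and let $c_k=2^{-k}\min\{b,\sqrt\varepsilon\}/\bar\Delta$ for $k\ge1$. Choose $\psi_k$ and $K_k$ as in \eqref{eq:psi} with $\sigma_k=2^{-k}c_k$, which is possible because $\I=\infty$. Divide the times $t\ge t_0$ into consecutive blocks $\mathcal T_k$ of lengths $q_k=\lceil(2^kK_k/c_k)^2\rceil$. Set $a_s=c_k/\sqrt{q_k}$ for $s\in\mathcal T_k$, and $a_s=0$ for $s<t_0$. With independent fair signs $\chi_s\in\{\pm1\}$, the exploring input is
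\begin{equation}\label{eq:probe}
u^1_t=u^0_t+\sum_{s=0}^{t}a_s\chi_s\Delta^u_{t-s}.
\end{equation}
Applying $\psi_k$ entrywise, we estimate $\Delta^y_i$ by
\begin{equation}\label{eq:corr}
\hat\Delta^k_i=\frac1{c_k\sqrt{q_k}}\sum_{s\in\mathcal T_k}\chi_s\,\psi_k(z^1_{s+i}).
\end{equation}

\subsection{Safe Set Update}\label{ss:seed}
Once $\mathscr H_{\ell+N}$ is known, it determines $y_t$ as a linear function of $(\xi_t,u_t)$. This gives a realization whose state $\xi_t$ ranges over the trajectories of length $\ell$. The realization is stabilizable because the system is. It is detectable because $\ell$ zero samples give $\xi_t=0$. Its Riccati equation thus yields the unconstrained optimal feedback and the cost-to-go $\xi^\top\Pi\xi$.

Following the approach to constrained LQR in \cite{scokaert}, for $T=1,2,\dots$ we minimize $\sum_{t<T}|w_t|^2+\xi_T^\top\Pi\xi_T$ from the initial equilibrium, with the constraints imposed for $t<T$ only. We stop when the solution satisfies $\xi_T^\top\Pi\xi_T\le b^2$, continue it with the Riccati feedback, and store the resulting trajectory.

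\begin{algorithm}[ht]
\caption{DeePRC with Exact Data Recovery}\label{al:exact}
\begin{algorithmic}[1]
\State At iteration $1$, apply \eqref{eq:probe}.
\State Recover $y^0_t=y^{\rm S}+\sum_{i=0}^t\lim_{k\to\infty}\hat\Delta^k_i$ and build $\mathscr H_{\ell+N}$.
\State Store $w^0$ and the trajectory computed in Section~\ref{ss:seed}.
\State At iterations $j\ge2$, run \eqref{eq:deeprc}, taking the outputs in $\xi_t$ from the Hankel predictor.
\end{algorithmic}
\end{algorithm}

\section{Safe Learning from Finite Records}
We now allow any noise law and use finitely many samples from each iteration. The input is updated between batches of iterations, rather than in receding horizon. Assumption~\ref{as:rank} is replaced by the following.
\begin{assumption}\label{as:stable}
The matrix $A$ is Schur stable and $t_0=0$. Constants $\Gamma>0$ and $\rho\in(0,1)$ are known such that $G_0=D$ and $G_s=CA^{s-1}B$, $s\ge1$, satisfy $|G_s|\le\Gamma\rho^s$.
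\end{assumption}
Then $y_t(u)=\sum_{s\ge0}G_su_{t-s}$, with $u_t=u^{\rm S}$ for $t<0$. Let $g=\Gamma/(1-\rho)$. Choose $\tau$ with $g|u^0_t|\le b/2$ for all $t\ge\tau$, and let $u^\circ$ equal $u^0$ before time $\tau$ and zero afterwards. This input is safe, all its outputs have margin $b/2$, and $J(u^\circ)\le(2+g)^2\bar J$. Hence $U=|u^{\rm S}|+(2+g)\sqrt{\bar J}$ bounds every sample of every input that costs no more than $u^\circ$.

\subsection{Active Exploration: Pulses in the Tail}
Fix $\delta\in(0,1)$ and a finite $\I_0\in(0,\I]$. Iterations $j\ge1$ are grouped into epochs $k=k_0,k_0+1,\dots$ of length $2^k$. In epoch $k$ we set $T=k^2$ and
\[
\lambda_k=\log\frac{4p(m+2)k^4}{\delta},\qquad r_k=6\sqrt{\frac{p\,\lambda_{\max}(Q)\,\lambda_k}{2^k\I_0}},\qquad \eta_k=2\sqrt{mr_k}.
\]
We omit the index $k$ when the epoch is clear. Choose $k_0\ge2$ such that all $k\ge k_0$ satisfy $T\ge\tau$, $2^k\ge K_0\lambda_k$, $r_k\le1$, $\frac12\le r_{k+1}/r_k\le\frac34$, and
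\begin{equation}\label{eq:k0}
\begin{gathered}
g(U+1)\rho^T\le(1-\rho)r,\qquad m(m+1)g^2(U+1)\rho^T\le r/10,\qquad (1+g)\sqrt r\le b,\\
2gkr\le\eta,\qquad (T+1)\eta\,\big(2g+(T+1)\eta\big)\le1/k .
\end{gathered}
\end{equation}
These conditions involve only known quantities. They hold for large $k$ because $\rho^{k^2}/r_k\to0$, $k^3\sqrt{r_k}\to0$ and $r_{k+1}/r_k\to1/\sqrt2$.

Epoch $k$ has a base input $v^k$ supported in $[0,T-1]$. Let $\mathbf e_1,\dots,\mathbf e_m$ be an orthonormal basis for the input norm. Every iteration of the epoch applies $v^k$ plus the pulses $\sqrt r\,\mathbf e_i$ at the times $(i+1)T$, $i=1,\dots,m$. Lemma~\ref{le:loc}, applied entrywise with $q=2^k$ and $\lambda=\lambda_k$, gives estimates $\hat y_t$ of the resulting output for $t<(m+2)T$. Define
\[
\bar y_t=\hat y_t\quad(t<2T),\qquad \hat G_s\mathbf e_i=\hat y_{(i+1)T+s}/\sqrt r\quad(s<T),
\]
and extend both sequences by zero.

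\subsection{The Input Update}
Let $\omega_t=\min\{\sqrt{t+1},k\}$ and $\beta=2\eta(1+\sum_t\omega_t|\bar y_t|)$. For a correction $d$ supported in $[0,T-1]$, the predicted change in cost is
\[
\hat\Phi(d)=\|v^k+d\|^2+\|\bar y+\hat G*d\|^2-\|v^k\|^2-\|\bar y\|^2 .
\]
We solve the finite-dimensional convex program
\begin{equation}\label{eq:update}
\begin{aligned}
\min_d\quad&\hat\Phi(d)+\beta\|d\|+\|d\|^2/k\\
{\rm s.t.}\quad&v^k_t+d_t\in\U,\quad 0\le t<T,\\
&\bar y_t+(\hat G*d)_t\text{ has margin }r+\eta\omega_t\|d\|,\quad 0\le t\le2T.
\end{aligned}
\end{equation}
The output constraint at any $t>2T$ would be identical to the one at $t=2T$. The pulses cost only $O(r)$, so $\hat G$ has the much larger error $O(\sqrt r)$. This is harmless because that error multiplies the correction $d$ and not the whole input.

\begin{algorithm}[ht]
\caption{Safe Learning from Finite Records}\label{al:rate}
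\begin{algorithmic}[1]
\State Set $v^{k_0}=u^\circ$.
\For{$k=k_0,k_0+1,\dots$}
\State Apply $v^k$ with the pulses for $2^k$ iterations, and compute $\bar y$ and $\hat G$.
\State If \eqref{eq:update} has a minimizer $d$ with negative value, set $v^{k+1}=v^k+d$. Otherwise set $v^{k+1}=v^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Properties and Guarantees}
\subsection{Safety and Estimation Properties}
We begin with the exploration step of Algorithm~\ref{al:exact}.
\begin{proposition}\label{pr:recover}
Let $\I=\infty$. Then:
i) the input \eqref{eq:probe} and its output satisfy the constraints;
ii) $\E J^1\le J^0+\varepsilon$;
iii) almost surely, $\hat\Delta^k_i\to\Delta^y_i$ as $k\to\infty$ for every $i\ge0$.
\end{proposition}
\begin{proof}
By linearity and time invariance, $w^1_t=w^0_t+\sum_sa_s\chi_s\Delta_{t-s}$. Since $\|a\|^2=\sum_kc_k^2$, we have $\|a\|\|\Delta\|\le\min\{b,\sqrt\varepsilon\}$. The perturbation vanishes for $t<t_0$, and it has norm at most $b$ afterwards by the Cauchy--Schwarz inequality. This proves i). The signs are orthonormal with mean zero, so $\E J^1=J^0+\|a\|^2\|\Delta\|^2$, which proves ii).

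For iii), fix one output entry and omit its index. Write $\psi_k(z^1_t)=y^1_t+\varrho_t+\zeta_t$, where $y^1_t+\varrho_t$ is the conditional mean given the signs. By \eqref{eq:psi}, $|\varrho_t|\le K_k(y^1_t)^2/2$. Given the signs, the $\zeta_t$ are independent and centered, with variances at most $2\sigma_k^2+2K_k^2(y^1_t)^2$. Since $\sum_{s\in\mathcal T_k}a_s=c_k\sqrt{q_k}$,
\[
c_k\sqrt{q_k}\,(\hat\Delta^k_i-\Delta^y_i)=\sum_{s\in\mathcal T_k}\chi_sy^0_{s+i}+\sum_{s\in\mathcal T_k}\sum_{s'\ne s}\chi_s\chi_{s'}a_{s'}\Delta^y_{s+i-s'}+\sum_{s\in\mathcal T_k}\chi_s\varrho_{s+i}+\sum_{s\in\mathcal T_k}\chi_s\zeta_{s+i}.
\]
Let $Y=\E\sum_t(y^1_t)^2$, which is finite by ii). The first sum has second moment at most $\sum_t(y^0_t)^2$. The products $\chi_s\chi_{s'}$ are orthonormal over unordered pairs, so the second sum has second moment at most $2\|a\|^2\sum_t(\Delta^y_t)^2$. The third has expected modulus at most $K_kY/2$. The fourth has second moment at most $2q_k\sigma_k^2+2K_k^2Y$. Hence, for a constant $\kappa_0$ independent of $k$,
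\[
\E|\hat\Delta^k_i-\Delta^y_i|\le\frac{\sqrt2\,\sigma_k}{c_k}+\frac{\kappa_0K_k}{c_k\sqrt{q_k}}\le(\sqrt2+\kappa_0)2^{-k}.
\]
These bounds are summable, which gives almost sure convergence.
\end{proof}

We turn to Algorithm~\ref{al:rate}. Let $\mathcal E$ be the event that, in every epoch $k$, every estimate $\hat y_t$ is within $r_k$ of the true output. The input of an epoch is fixed given the past, so Lemma~\ref{le:loc} and a union bound give
\[
1-\Pr(\mathcal E)\le\sum_{k\ge2}4p(m+2)k^2e^{-\lambda_k}\le\delta .
\]

\begin{proposition}\label{pr:safe}
Let Assumption~\ref{as:stable} hold. On $\mathcal E$, every iteration of Algorithm~\ref{al:rate} is safe and $J^{j+1}\le J^j$ for all $j\ge1$. Moreover, each $v^k$ is safe with $J(v^k)\le J(u^\circ)$, and every $d$ supported in $[0,T-1]$ satisfies
\begin{align}
|y_t(v^k+d)-\bar y_t-(\hat G*d)_t|&\le r+\eta\omega_t\|d\|,\qquad t\ge0,\label{eq:outerr}\\
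|J(v^k+d)-J(v^k)-\hat\Phi(d)|&\le\beta\|d\|+\|d\|^2/k.\label{eq:costerr}
\end{align}
\end{proposition}
\begin{proof}
Suppose that $v=v^k$ is safe and $J(v)\le J(u^\circ)$, as is the case for $k=k_0$. Then $|y_t(v)|\le gU\rho^{t-T}$ for $t\ge2T$. The pulses have no effect before time $2T$, so \eqref{eq:k0} gives
\begin{equation}\label{eq:ybar}
\sup_t|\bar y_t-y_t(v)|\le r,\qquad\|\bar y-y(v)\|\le\sqrt{2Tr^2+r^2}\le2kr .
\end{equation}
For $s<T$, the true output at time $(i+1)T+s$ differs from $\sqrt r\,G_s\mathbf e_i$ by at most $g(U+1)\rho^T\le r$. Thus $|(\hat G_s-G_s)\mathbf e_i|\le2\sqrt r$. Also $\sum_{s\ge T}|G_s|\le g\rho^T\le\eta$. It follows that
\[
\sup_s|\hat G_s-G_s|\le\eta,\qquad\sum_s|\hat G_s-G_s|\le(T+1)\eta .
\]
The Cauchy--Schwarz inequality gives $|((G-\hat G)*d)_t|\le\eta\omega_t\|d\|$, and \eqref{eq:outerr} follows. The difference in \eqref{eq:costerr} equals
\[
2\langle y(v)-\bar y,G*d\rangle+2\langle\bar y,(G-\hat G)*d\rangle+\big(\|G*d\|^2-\|\hat G*d\|^2\big).
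\]
By \eqref{eq:k0}, \eqref{eq:ybar} and Young's convolution inequality, these three terms are bounded in modulus by $2\eta\|d\|$, $2\eta\|d\|\sum_t\omega_t|\bar y_t|$ and $\|d\|^2/k$. This proves \eqref{eq:costerr}. An accepted correction therefore gives a safe $v^{k+1}$ with $J(v^{k+1})<J(v^k)$, which completes the induction.

The pulses have norm $\sqrt r\le b$ and occur where $v$ vanishes. From time $2T$ on, the output has norm at most $r+g\sqrt r\le b$. The applied input is thus safe.

Its trajectory is the sum of $w(v)$ and $m$ pulse responses. The inputs of these $m+1$ trajectories have disjoint supports, and the inner product of any two of their outputs has modulus at most $g^2(U+1)\rho^T$. With $E=m+\sum_{s,i}|G_s\mathbf e_i|^2\ge1$, condition \eqref{eq:k0} gives
\begin{equation}\label{eq:applied}
|J^j-J(v^k)-Er_k|\le r_k/10\quad\text{for every $j$ in epoch $k$}.
\end{equation}
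The cost is constant within an epoch. It does not increase between epochs, because $J(v^{k+1})\le J(v^k)$ and $\frac34(E+\frac1{10})\le E-\frac1{10}$.
\end{proof}

\subsection{Convergence Properties}
\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:sys}--\ref{as:rank} hold, let $\I=\infty$, and let $\varepsilon>0$. Algorithm~\ref{al:exact}, which uses the whole record $z^1$, satisfies $\E J^1\le J^0+\varepsilon$. Almost surely, all its iterations are safe and $u^j=u^*$ for every $j\ge2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:recover}, iteration $1$ has the stated expected cost, and almost surely it is safe and $y^0$ is recovered exactly. Under Assumption~\ref{as:rank}, the Hankel predictor then reproduces all true outputs from the inputs.

By Lemma~\ref{le:opt}, the program of Section~\ref{ss:seed} returns $w^*$ for $T\ge T_0$. The tail cost of $w^*$ tends to zero, so the procedure stops. When it stops, the tail has cost at most $b^2$ and hence satisfies the constraints. The stored trajectory is then safe and optimal for a relaxation of \eqref{eq:ocp}, so it equals $w^*$.

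Let $j\ge2$ and suppose that $\xi_t=\xi^*_t$, as holds for $t=0$. Take a feasible plan of \eqref{eq:deeprc} and weights $\gamma$ that represent its terminal state. Append the corresponding convex combination of stored tails. By convexity, this is a safe continuation from $\xi_t^*$ whose cost is at most the objective evaluated at $\gamma$. The value of \eqref{eq:deeprc} is therefore at least $\sum_{s\ge t}|w^*_s|^2$. The plan $(w^*_t,\dots,w^*_{t+N-1})$ attains this bound, and it is the only minimizer by strict convexity. Hence $u^j_t=u^*_t$, and the claim follows by induction on $t$.
\end{proof}

With exact measurements, the recovery step is unnecessary and the rest of Algorithm~\ref{al:exact} combines known tools. The new content of Theorem~\ref{th:exact} is that any noise with $\I=\infty$, however large its amplitude, can be removed safely and at arbitrarily small expected cost.

\begin{theorem}\label{th:rate}
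Let Assumptions~\ref{as:sys}, \ref{as:init} and \ref{as:stable} hold. There is a constant $\kappa$, independent of $\mu$, $\I_0$ and $\delta$, with the following property. With probability at least $1-\delta$, all iterations of Algorithm~\ref{al:rate} are safe, $J^{j+1}\le J^j$ for all $j\ge1$, and
\[
\limsup_{j\to\infty}\ (J^j-J^*)\sqrt{\frac{\I_0\,j}{\log\log j}}\le\kappa .
\]
If $\I<\infty$, one may take $\I_0=\I$.
\end{theorem}
\begin{proof}
We work on $\mathcal E$, where Proposition~\ref{pr:safe} gives safety and monotonicity. All estimates below are for sufficiently large $k$, and $\lesssim$ hides constants independent of $k$, $\mu$, $\I_0$ and $\delta$. The sequence $\phi=\phi_k=\sqrt{J(v^k)-J^*}$ is bounded, and $\|w(v^k)-w^*\|\le\phi$ by \eqref{eq:growth}.

We first construct a feasible point of \eqref{eq:update}. As is common in safe learning (see, e.g., \cite{hutchinson}), we mix with a strictly safe input. Let
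\[
\alpha=\frac8b\Big(r+\eta\sqrt{T_0}\,(\phi+r)\Big)\lesssim r+\sqrt r\,\phi,\qquad W=\|w(u^\circ)-w^*\|.
\]
Note that $\alpha\to0$. Let $\tilde v$ be $(1-\alpha)u^*+\alpha u^\circ$ truncated to $[0,T-1]$, and put $\tilde d=\tilde v-v^k$. Since $u^*$ decays exponentially and $T=k^2$, the truncation changes the trajectory by at most $r$ in norm. Hence
\begin{equation}\label{eq:cand}
\|\tilde d\|\le\phi+\alpha W+r\lesssim\phi+\sqrt r,\qquad J(\tilde v)-J^*\le(\|w^*\|+\alpha W+r)^2-J^*\lesssim r+\sqrt r\,\phi .
\end{equation}
The input constraints hold for $\tilde v$. By \eqref{eq:outerr}, $\tilde d$ is feasible if every $y_t(\tilde v)$ has margin $2(r+\eta\omega_t\|\tilde d\|)$.

For $t<T_0$, the truncation has no effect and $y_t(\tilde v)$ has margin $\alpha b/2$. The required margin is at most $\alpha b/4+2\eta\sqrt{T_0}\,W\alpha\le\alpha b/2$. For $t\ge T_0$, $y_t(\tilde v)$ has margin $b/2-r$, while the required margin is at most $2(r+\eta k\|\tilde d\|)$, which tends to zero. So $\tilde d$ is feasible.

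Next, $\bar y$ is supported in $[0,2T-1]$, so \eqref{eq:ybar} gives
\[
\sum_t\omega_t|\bar y_t|\le\sum_t\sqrt{t+1}\,|y^*_t|+\sqrt2\,k^2(2kr+\phi).
\]
The series on the right converges and $k^3\eta\to0$. Therefore $\beta\lesssim\sqrt r+\phi/k$.

Whether or not the correction is accepted, $J(v^{k+1})-J(v^k)$ is at most the optimal value of \eqref{eq:update}. Evaluating the objective at $\tilde d$ and using \eqref{eq:costerr} and \eqref{eq:cand}, we obtain
\[
\phi_{k+1}^2\le J(\tilde v)-J^*+2\beta\|\tilde d\|+2\|\tilde d\|^2/k\lesssim r_k+\sqrt{r_k}\,\phi_k+\phi_k^2/k .
\]
Thus $\phi_{k+1}^2\le\phi_k^2/4+\kappa_1r_k$ for large $k$, with $\kappa_1$ independent of $\mu$, $\I_0$ and $\delta$. Since $r_{k+1}\ge r_k/2$, it follows that $\limsup_k\phi_k^2/r_k\le4\kappa_1$. By \eqref{eq:applied}, eventually $J^j-J^*\le(4\kappa_1+E+1)r_k$ throughout epoch $k$. In that epoch $2^{k-1}<j<2^{k+1}$, so $\lambda_k/\log\log j\to4$. The definition of $r_k$ gives the claim.
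\end{proof}

By \eqref{eq:growth}, the same bound holds for $\|w^j-w^*\|^2$.

\subsection{Necessity of Infinite Fisher Information}
Let $\I<\infty$. A \emph{signal} is a sequence of measurable functions $s_t(z_0,\dots,z_{t-1})\in\R^p$. It defines the law $\sP_s$ of the record $z_t=s_t+\nu_t$. Given the seed and the earlier records, the output of an iteration is a signal. The next lemma is a feedback version of Shepp's argument, in the spirit of \cite{kabanov}. We write $\mathcal A(\sP,\sP')=\int\sqrt{d\sP\,d\sP'}$ and recall that the total variation distance is at most $\sqrt{1-\mathcal A^2}$.

\begin{lemma}\label{le:hell}
Let $\I<\infty$.
i) If $\sum_t|s_t-s'_t|_2^2\le H\le4/\I$ for every record, then $\mathcal A(\sP_s,\sP_{s'})\ge e^{-\I H/4}$.
ii) For every scheme and every $j$ there is a probability measure $\sM^j$, independent of the system, such that the law of the seed and $z^0,\dots,z^j$, restricted to $\{J^0,\dots,J^j<\infty\}$, is absolutely continuous with respect to $\sM^j$.
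\end{lemma}
\begin{proof}
i) The derivative of $\sqrt f$ has squared $L^2$ norm $\I/4$. Hence, for $\I h^2\le4$,
\[
\int\sqrt{f(x)f(x-h)}\,dx\ge1-\I h^2/8\ge e^{-\I h^2/4}.
\]
Let $f_T$ and $\tilde f_T$ be the densities of the first $T$ samples under the two laws. Integrating out $z_{T-1},\dots,z_0$ in this order gives
\[
\int\sqrt{f_T\tilde f_T}\,\exp\Big(\frac{\I}4\sum_{t<T}|s_t-s'_t|_2^2\Big)\ge1 .
\]
So $\int\sqrt{f_T\tilde f_T}\ge e^{-\I H/4}$. These integrals tend to $\mathcal A(\sP_s,\sP_{s'})$ by martingale convergence.

ii) Under $\sM_T$, let all entries of the record be independent, standard Gaussian for $t<T$ and with law $\mu$ for $t\ge T$. Put $\sM=\sum_{T\ge1}2^{-T}\sM_T$. Fix a signal $s$, an $\sM$-null set $Z$, an integer $T$, and $H\in(0,4/\I]$.

Let $s'$ and $s''$ agree with $s$ for $t<T$. For $t\ge T$, let $s''_t=0$, and let $s'_t=s_t$ if $\sum_{i=T}^t|s_i|_2^2\le H$ and $s'_t=0$ otherwise. Then $\sP_{s''}\ll\sM_T$, so $\sP_{s''}(Z)=0$. By i), $\sP_{s'}(Z)\le\sqrt{\I H/2}$. The laws $\sP_s$ and $\sP_{s'}$ agree on the set $\{\sum_{t\ge T}|s_t|_2^2\le H\}$. Letting $T\to\infty$ and then $H\to0$ gives
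\[
\sP_s\Big(Z\cap\Big\{\sum_t|s_t|_2^2<\infty\Big\}\Big)=0 .
\]
Apply this to each iteration, conditionally on its past. The claim follows with $\sM^j$ the product of the law of the seed and $j+1$ copies of $\sM$.
\end{proof}

\begin{theorem}\label{th:never}
Let $\I<\infty$. For every scheme there is a countable set $\mathcal N$ of input sequences such that, for every system whose optimal input is not in $\mathcal N$,
\[
\Pr\big(\text{for some }j:\ J^0,\dots,J^j<\infty\text{ and }u^j=u^*\big)=0 .
\]
\end{theorem}
\begin{proof}
The input $u^j$ is a function of the seed and $z^0,\dots,z^j$ that does not depend on the system. Its law under $\sM^j$ has at most countably many atoms. Let $\mathcal N$ collect these atoms over all $j$. If $u^*\notin\mathcal N$, then $\{u^j=u^*\}$ is $\sM^j$-null, and Lemma~\ref{le:hell}~ii) applies.
\end{proof}
An exceptional set cannot be avoided, since a scheme may guess the optimal input.

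\section{Examples}
Two analytic examples show that the preceding results are sharp.

\subsection{A Rate-Limited Transition}
For an unknown $\theta\in[0.9,1]$, consider
\begin{equation}\label{eq:ex1}
x_{t+1}=u_t,\qquad y_t=\theta(u_t-x_t),\qquad \U=[-3,3],\qquad\Y=[-1,1],
\end{equation}
with $Q=R=1$, $(u^{\rm S},y^{\rm S})=(2,0)$ and $u^0=(\frac32,1,\frac12,0,0,\dots)$. Assumptions~\ref{as:sys}--\ref{as:stable} hold for all $\theta$ with $\bar J=5$, $b=\rho=\frac12$, $t_0=0$, $\Gamma=2$ and $\ell=N=1$. For the rank condition, note that the triples $(u^0_{t-1},u^0_t,u^0_{t+1})$, $t=1,2,3$, are linearly independent.

The unconstrained cost-to-go is $\Pi x^2$, where $\Pi^2+\Pi=\theta^2$ and $\Pi\in[\frac12,1]$. The optimal feedback $u=\Pi x/(1+\Pi)$ respects the constraints from every $x\in[0,1]$. A safe input has $u_0\ge2-1/\theta\in[\frac89,1]$, and its cost is at least $(1+\Pi)u_0^2+\theta^2(u_0-2)^2$. This convex function has slope at least $\frac23$ at $2-1/\theta$. Therefore
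\begin{equation}\label{eq:slope}
u^*_0=2-1/\theta,\qquad J^*\le3,\qquad J(u)-J^*\ge\tfrac23|u_0-u^*_0|\quad\text{for every safe }u .
\end{equation}
Distinct values of $\theta$ have distinct optimal inputs. By Theorems~\ref{th:exact} and~\ref{th:never}, a scheme that almost surely reaches $u^*$ in finitely many safe iterations for every $\theta$ exists \emph{if and only if} $\I=\infty$.

The next result matches Theorem~\ref{th:rate} in both $j$ and $\I$. Lower bounds of iterated-logarithm type in sequential testing go back to Farrell \cite{farrell}.

\begin{theorem}\label{th:lower}
Let $\I<\infty$ and apply any scheme to \eqref{eq:ex1}. For Lebesgue-almost every $\theta\in[0.9,1]$, almost surely either some iteration is unsafe or
\[
\limsup_{j\to\infty}\ (J^j-J^*)\sqrt{\frac{\I\,j}{\log\log j}}\ge\frac19 .
\]
\end{theorem}
\begin{proof}
Let $\Omega_\theta$ be the event that all iterations are safe and the upper limit is below $\frac19$. Set
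\[
j_k=2^{k^2},\qquad h_k=\sqrt{\frac{\log k}{2\I j_k}},\qquad V^j=\sum_{t\ge0}(u^j_t-u^j_{t-1})^2=\|y^j\|^2/\theta^2 .
\]
Choose $k_1\ge4$ so large that $\sum_{i>k}h_i\le h_k/3$ for all $k\ge k_1$ and $\bar h:=\sum_{k\ge k_1}h_k<0.1$.

Let $\hat\theta_j=1/(2-u^j_0)$, with $u^j_0$ first clipped to $[\frac89,1]$. This estimate depends only on the seed and the first $j$ records. If iteration $j$ is safe, \eqref{eq:slope} gives $|\hat\theta_j-\theta|\le\frac32(J^j-J^*)$. Note that $\log\log j_k\le2\log k$ and $J^*/\theta^2<4$. On $\Omega_\theta$ there is thus an integer $M\ge k_1$ such that $V^j\le M$ for $j<M$, $V^j\le4$ for $j\ge M$, and
\begin{equation}\label{eq:acc}
|\hat\theta_{j_k}-\theta|<h_k/3\quad\text{for all }k\ge M .
\end{equation}

Fix $M$. Modify the scheme so that it holds the input constant for the rest of an iteration whenever the next move would violate these bounds on $V^j$. The modification does not use $\theta$, and it changes nothing when the original scheme obeys the bounds.

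Fix $\theta_0\in[0.9,1-\bar h]$ and draw $\theta=\theta_0+\sum_{k\ge k_1}\chi_kh_k$, where the $\chi_k\in\{0,1\}$ are independent fair bits. We show that \eqref{eq:acc} has probability zero for the modified scheme. Let $\theta_k=\theta_0+\sum_{i=k_1}^k\chi_ih_i$ and
\[
F_k=\big\{-h_i/3<\hat\theta_{j_i}-\theta_i<2h_i/3\ \text{ for }M\le i\le k\big\},\qquad\pi_k=\Pr(F_k).
\]
Since \eqref{eq:acc} implies every $F_k$, it suffices to prove that $\pi_k\to0$.

Take $k>M$ large and fix all bits except $\chi_k$. Let $\sP$ and $\sP'$ be the laws of the seed and the first $j_k$ records for $\chi_k=0$ and $\chi_k=1$. The event $F=F_{k-1}$ is the same set of data in both cases, and it depends only on the seed and the first $j_{k-1}$ records. For given data, $F_k$ holds for at most one value of $\chi_k$. The conditional probability of $F_{k-1}\setminus F_k$ is therefore at least
\begin{equation}\label{eq:lecam}
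\frac12\int_F\min\{d\sP,d\sP'\}\ge\frac14\Big(\int_F\sqrt{d\sP\,d\sP'}\Big)^2,
\end{equation}
where we used the Cauchy--Schwarz inequality and $\int\max\{d\sP,d\sP'\}\le2$.

In iteration $j$, the two output signals differ by a sequence of energy $h_k^2V^j$. Adding an iteration multiplies the measure $\sqrt{d\sP\,d\sP'}$ on the earlier data by the value of $\mathcal A$ for the two conditional laws. By Lemma~\ref{le:hell}~i), the iterations from $j_{k-1}$ to $j_k-1$ contribute a factor of at least $e^{-\I h_k^2j_k}=k^{-1/2}$. Likewise, the two laws of the seed and the first $j_{k-1}$ records are within total variation distance $\epsilon_k=\sqrt{\I h_k^2Mj_{k-1}/2}$, and $\epsilon_k\to0$. Hence
\[
\int_F\sqrt{d\sP\,d\sP'}\ge k^{-1/2}\Big(\frac{\sP(F)+\sP'(F)}2-\epsilon_k\Big)_+ .
\]
Insert this into \eqref{eq:lecam} and average over the other bits. Jensen's inequality gives
\[
\pi_{k-1}-\pi_k\ge\frac{(\pi_{k-1}-\epsilon_k)_+^2}{4k}.
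\]
The sequence $\pi_k$ is non-increasing and $\sum_k1/k=\infty$, so $\pi_k\to0$.

Taking the union over $M$, we find that $\Pr(\Omega_\theta)$ has mean zero over the bits, for each $\theta_0$. Integrating over $\theta_0$ and using Fubini's theorem gives $\Pr(\Omega_\theta)=0$ for almost every $\theta$ in a subinterval of length $0.1-\bar h$. Finally, $\bar h\to0$ as $k_1\to\infty$.
\end{proof}

\subsection{An Unstable System}
For an unknown $\theta\in[1,2]$, consider the unconstrained system
\begin{equation}\label{eq:ex2}
x_{t+1}=2x_t+u_{t,1}+\theta u_{t,2},\qquad y_t=x_t,
\end{equation}
with identity weights, $u^{\rm S}=\col(-1,0)$ and $y^{\rm S}=1$. Put $S_i(u)=\sum_{t\ge0}2^{-t-1}u_{t,i}$. Every input of finite cost satisfies
\begin{equation}\label{eq:mode}
1+S_1(u)+\theta S_2(u)=0,
\end{equation}
and for finitely supported inputs the converse holds. Let $u^0$ be finitely supported and persistently exciting of order $3$, with its last sample chosen so that $S_1=-1$ and $S_2=0$. Then Assumptions~\ref{as:sys}--\ref{as:rank} hold for all $\theta$ with common constants, $t_0=0$ and $\ell=N=1$; the rank condition follows from \cite{willems}. Theorem~\ref{th:exact} applies when $\I=\infty$. Otherwise the optimum cannot even be approached safely.

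\begin{proposition}
Let $\I<\infty$ and apply any scheme to \eqref{eq:ex2}. For all but countably many $\theta\in[1,2]$, almost surely either some iteration has infinite cost or $J^j-J^*\ge12/25$ for all $j$.
\end{proposition}
\begin{proof}
For fixed $j$, the events $\{\|u^j\|<\infty,\ S_2(u^j)\ne0,\ u^j\text{ satisfies \eqref{eq:mode}}\}$ are disjoint for distinct $\theta$. All but countably many of them are thus $\sM^j$-null. Exclude the exceptional values of $\theta$ for every $j$. By Lemma~\ref{le:hell}~ii), almost surely $S_2(u^j)=0$ for all $j$ whenever all costs are finite.

The optimal input has least norm for its effect on the state, so $u^*_{t,2}=\theta u^*_{t,1}$. With \eqref{eq:mode}, this gives $|S_2(u^*)|=\theta/(1+\theta^2)\ge\frac25$. By \eqref{eq:growth} and the Cauchy--Schwarz inequality, $J^j-J^*\ge\|u^j-u^*\|^2\ge3S_2(u^*)^2\ge\frac{12}{25}$.
\end{proof}

\section{Conclusion}
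We extended the optimality guarantee of DeePRC to i.i.d.\ output noise of known law, using modified schemes that need neither LICQ nor an assumed fixed point. Under Assumptions~\ref{as:sys}--\ref{as:rank} and with complete records, exact optimality after finitely many safe iterations can be guaranteed if and only if the Fisher information is infinite. When it is finite and Assumption~\ref{as:stable} holds, the best rate that a safe scheme can guarantee is $\sqrt{\log\log j/(\I j)}$, and it is attained with finite records and non-increasing cost.

Both schemes rely on exact actuation and identical initial conditions, and their block and epoch lengths are conservative. Process disturbances and the best constant in the rate remain open.

\end{document}
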